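# STOCHASTIC APPROXIMATION AND LARGE DEVIATIONS: SHARP ESCAPE EXPONENTS FROM THE UNCONDITIONAL H-FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Large deviation bounds for the escape of a stochastic approximation from a neighborhood of a stable point are written in terms of the H-functional of the noise. They are proved under a conditional or multi-block form of the limit that defines it. We determine what the ordinary, unconditional limit implies. The noise is an exogenous stationary sequence of bounded Lipschitz random fields. The gains decrease regularly, more slowly than $1/n$ and faster than $1/\log n$.

The best possible bound is obtained by replacing the action integral with the cost of the most expensive single time window. It is attained by a mixing noise with the prescribed H-functional. For scalar algorithms with additive noise, bi-Lipschitz monotone mean dynamics and a differentiable, nondegenerate H-functional, the possible exponents form an explicit closed interval. Reversing time in the noise can move the exponent from one end of it to the other. For small neighborhoods, under a nondegenerate local expansion, the ends are asymptotic to $2/\pi$ and $1.708\ldots$ times the classical exponent. For quadratic minimization with additive, isotropic sub-Gaussian noise, the worst-case loss on small sublevel sets is, up to absolute constants, the number of dyadic scales in the spectrum of the Hessian.

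**Key Words:** Stochastic approximation, large deviations, escape probabilities, stationary noise

**AMS #** 60F10, 62L20, 60G10

## 1. INTRODUCTION

We study the probability that the stochastic approximation

$$X_{n+1}=X_n+a_n[\bar b(X_n)+\xi_n(X_n)],\qquad X_n\in R^r, \tag{1.1}$$

leaves a compact neighborhood $D$ of a point $\theta$, usually a stable point of the mean ODE $\dot x=\bar b(x)$. The $\xi_n(\cdot)$ are stationary, bounded, Lipschitz random fields, not influenced by the iterates. Start (1.1) at time $N$ with $X_N=\theta$, and put

$$p_N=P\{X_n\notin D\text{ for some }n\ge N\}.$$

If $-a_N\log p_N$ converges, its limit is the *escape exponent*.

The usual description of this exponent starts from the H-functional

$$H(\alpha)=\lim_n\frac1n\log E\exp\alpha(\xi_1+\dots+\xi_n), \tag{1.2}$$

where $\alpha$ is a linear functional on fields, and from its dual $L$. For gains that decrease more slowly than $1/n$, the classical value is

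$$\bar S=\inf\int_0^TL(w(t))\,dt. \tag{1.3}$$

The infimum is over all $T$ and all forcings $w$ that drive $\dot\phi=\bar b(\phi)+w(t)(\phi)$ from $\theta$ out of $D$.

The proofs of such formulas need more than (1.2). Dupuis and Kushner [1, (A2.1)] condition on the past in (1.2), uniformly in $\omega$. Freidlin [2] assumes a corresponding limit for piecewise constant $\alpha(\cdot)$. Either hypothesis allows the costs of successive time intervals to be added. We ask what remains when the conditioning in [1] is dropped: *which escape exponents are compatible with (1.2) alone?*

Costs can then no longer be added, since one rare event may be responsible for the deviations in many intervals. What survives is the *window action*

$$J_0(w)=\sup_{s<t}\,(t-s)\,L\Big(\frac1{t-s}\int_s^tw(u)\,du\Big). \tag{1.4}$$

For quadratic $L$, this replaces the Cameron–Martin norm of $\int w$ by its Hölder norm of order $1/2$. Let $W$ be the least window action of an escape, regularized as in Section 2. Under the assumptions of that section we prove

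$$\limsup_N a_N\log p_N\le-W, \tag{1.5}$$

and we construct a stationary mixing noise with H-functional $H$ and exponent exactly $W$.

For scalar algorithms with additive noise and monotone mean dynamics (A5.1), the possible exponents fill an explicit interval $[S_-,S_+]$. There is a noise with exponent $S_+$ whose time reversal has exponent $S_-$. Thus even the exact laws of all block sums do not determine the exponent. If $\bar b$ is differentiable at $\theta$ and $H(\alpha)\sim\sigma^2\alpha^2/2$ with $\sigma>0$, then as $D$ shrinks,

$$\frac{S_-}{\bar S}\to\frac2\pi,\qquad \frac{S_+}{\bar S}\to\frac1{2F_*^2}=1.708\ldots,\qquad F_*=\max_{z>0}\,e^{-z^2}\!\int_0^ze^{y^2}dy. \tag{1.6}$$

The lower end can be approached by uniformly ergodic Markov noise. In higher dimensions there is no positive universal constant: for quadratic minimization, $W/\bar S$ is comparable to the reciprocal of the number of time scales.

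Estimates of the form (1.3) for decreasing gains go back to [3], [4] and [1]. Hult, Lindhe, Nyquist and Wu [5] obtain a full large deviation principle for state dependent Markov noise, under regularity and transitivity conditions on the kernels. Dembo and Zajic [6] give Markov and mixing conditions under which estimates for sample means extend to sample paths. All of these lead to integral actions. Van Parys [7] computes optimal failure exponents over a class of noises, but that class is again defined by conditional moment bounds.

For a queue, where the drift is constant, Glynn and Whitt [8] showed that the unconditional limit (1.2) does determine the tail exponent. Our results measure how far this fails under a restoring force. Two tools are borrowed. The function $\psi_S$ of Section 5 is the effective envelope of network calculus [9]. Chains with rare long excursions are a familiar source of counterexamples in large deviations [10], [11]. We know of no earlier determination of the extreme exponents under (1.2).

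Section 2 contains the assumptions, Section 3 the proof of (1.5), and Section 4 the proof that it is sharp. The scalar and quadratic problems are in Section 5, and the Markov example is in the Appendix. Gains $c/n$, discontinuous fields, state dependent noise and projections are not treated.

## 2. BACKGROUND AND BASIC ASSUMPTIONS

Let $G\subset R^r$ be a closed ball, $D\subset G^0$ a compact set, and $\theta\in D^0$. The function $\bar b$ is Lipschitz on $G$. Let $\mathcal E$ be a closed linear subspace of $C(G;R^r)$ that contains the constant fields, with the sup norm $\|\cdot\|$. Let $M_K$ be the compact convex set of $v\in\mathcal E$ whose norm and Lipschitz constant are at most $K$. A *noise* is a stationary sequence with values in some $M_K$.

**Examples.** Additive noise corresponds to $\mathcal E=R^r$. Linear algorithms correspond to the space of affine fields. If $b(x,y)$ is bounded and uniformly Lipschitz in $x$, and $\{Y_n\}$ is stationary, take $\mathcal E=C(G;R^r)$ and $\xi_n=b(\cdot,Y_n)-\bar b$.

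**A2.1.** *The $a_n>0$ are nonincreasing, $a_n\log n\to0$, and $1/a_{n+1}-1/a_n\to0$.*

This covers $a_n=n^{-\gamma}$ for $0<\gamma<1$, and $a_n=(\log n)^{-p}$ for $p>1$. Put $t_n=\sum_{i<n}a_i$. Then $t_n\to\infty$. For each $T$, $a_j/a_i\to1$ as $i\to\infty$, uniformly over $0\le t_j-t_i\le T$. Since $\sum e^{-\gamma/a_i}<\infty$ for every $\gamma>0$, we also have

$$\limsup_N a_N\log\sum_{i\ge N}a_i^{-1}e^{-S/a_i}\le-S,\qquad S>0. \tag{2.1}$$

**A2.2.** *$L:\mathcal E\to[0,\infty]$ is convex and l.s.c., and $L(v)=0$ iff $v=0$. The closure $Q$ of $\{L<\infty\}$ lies in some $M_{K_0}$. For $\alpha\in\mathcal E^*$, $H(\alpha)=\sup_v[\alpha(v)-L(v)]$.*

Note that $H\ge0$. Let $\mathcal N(H)$ be the class of noises that satisfy (1.2) for every $\alpha$. A noise is *dominated by $H$* if the lim sup in (1.2) is at most $H(\alpha)$ for every $\alpha$.

We use two standard results, Theorems 4.5.3 and 2.3.6 of [12]. Write $\hat\xi_n=(\xi_1+\dots+\xi_n)/n$. For a noise dominated by $H$ and a compact set $F$,

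$$\limsup_n n^{-1}\log P\{\hat\xi_n\in F\}\le-\inf_FL. \tag{2.2}$$

If $\mathcal E=R$, $H$ is differentiable, the noise is in $\mathcal N(H)$ and $O$ is open, then

$$\liminf_n n^{-1}\log P\{\hat\xi_n\in O\}\ge-\inf_OL. \tag{2.3}$$

**Remark.** Given any noise, define $H$ by the lim sup in (1.2), and let $L$ be its dual. By (2.2) and Varadhan's lemma, $L$ has a zero and $H$ is the dual of $L$. Then A2.2 holds as soon as, for each $x$, the restriction of $H$ to the functionals $v\mapsto\langle\alpha,v(x)\rangle$ has zero gradient at $\alpha=0$. This is the unconditional version of (A2.3b) in [1].

**The window action.** For $\epsilon\ge0$, put $L_\epsilon(v)=\min\{L(v'):\|v'-v\|\le\epsilon\}$. For bounded measurable $w:[0,T]\to\mathcal E$, define $J_\epsilon(w)$ by (1.4) with $L_\epsilon$ in place of $L$.

A *control* is a measurable function on some $[0,T]$ with values in $Q+\{u\in R^r:|u|\le1\}$. It is an *escape control* if the solution of

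$$\dot\phi=\bar b(\phi)+w(t)(\phi),\qquad\phi(0)=\theta, \tag{2.4}$$

stays in $G^0$ and has $\phi(T)\notin D$. With $\inf\emptyset=\infty$, set

$$W_\epsilon=\inf\{J_\epsilon(w):w\text{ is an escape control}\},\qquad W=\lim_{\epsilon\downarrow0}W_\epsilon=\sup_{\epsilon>0}W_\epsilon .$$

By Jensen's inequality, $W\le W_0\le\bar S$.

**Remark.** A periodic forcing with mean zero can last forever at a finite window action. Paths of bounded cost therefore need not return near $\theta$, and the usual reduction to a finite horizon is not available. The slack $\epsilon$ is what lets us handle the infinite horizon.

**Lemma 2.1.** *Assume A2.2.*

(i) *$J_\epsilon(w)\le S$ iff, for all $s<t$ and all $\alpha$,*

$$\int_s^t\alpha(w(u))\,du\le S+(t-s)(H(\alpha)+\epsilon\|\alpha\|). \tag{2.5}$$

(ii) *If $\sup_t\|w(t)-w'(t)\|\le\eta$, then $J_{\epsilon+\eta}(w)\le J_\epsilon(w')$.*

(iii) *$\sup\{\|v\|:L(v)\le l\}\to0$ as $l\to0$.*

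(iv) *Let $w_k,w:[0,T]\to M_K$ satisfy $\sup_t\|\int_0^t(w_k-w)\|\to0$, and let $x_k\to x$. Suppose the solution $\phi$ of the ODE in (2.4), started at $x$, stays in $G^0$. Then the solutions for $(w_k,x_k)$ converge uniformly to $\phi$. So do the Euler polygons, if the mesh tends to zero and $w_k$ is constant on its intervals.*

**Proof.** (i) The function $L_\epsilon$ is convex and l.s.c., with dual $H(\alpha)+\epsilon\|\alpha\|$.

(ii) This is immediate from the definition.

(iii) The level sets of $L$ are compact and decrease to $\{0\}$.

(iv) Approximating $\phi$ by step functions shows that $\int_0^t(w_k-w)(s)(\phi(s))\,ds\to0$ uniformly in $t$. Now apply Gronwall's inequality. □

## 3. THE BASIC UPPER BOUND

For $i<j$, put $\bar\xi_{ij}=(t_j-t_i)^{-1}\sum_{n=i}^{j-1}a_n\xi_n$.

**Lemma 3.1.** *Assume A2.1 and A2.2, and let the noise be dominated by $H$. Fix positive $S,\eta,h,T$. Let $\Omega_N$ be the event that*

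$$(t_j-t_i)L_\eta(\bar\xi_{ij})\le S\quad\text{whenever } N\le i<j\text{ and }h\le t_j-t_i\le T. \tag{3.1}$$

*Then $\limsup a_N\log P(\Omega_N^c)\le-S$.*

**Proof.** Let the noise take values in $M_K$, and put

$$F_l=\{v\in M_K:\operatorname{dist}(v,\{L\le l\})\ge\eta/2\}.$$

These sets are compact and decrease with $l$, and $L>l$ on $F_l$. Fix $\gamma>0$, and apply (2.2) at the multiples of $\gamma$ in $[0,S/h]$. For all large $n$ this gives

$$P\{\hat\xi_n\in F_l\}\le e^{-n(l-2\gamma)},\qquad 0\le l\le S/h .$$

Take $i,j$ as in (3.1), and put $n=j-i$ and $l=S/(na_i)$. For large $N$ we have $h\le t_j-t_i\le na_i\le2T$, and $\bar\xi_{ij}$ is within $\eta/2$ of the unweighted mean of $\xi_i,\dots,\xi_{j-1}$. If (3.1) fails for this pair, that mean lies in $F_l$. By stationarity, the probability of this is at most $\exp[-(S-4\gamma T)/a_i]$.

There are at most $2T/a_i$ values of $j$ for each $i$. Sum, use (2.1), and let $\gamma\to0$. □

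**Theorem 3.1.** *Assume A2.1 and A2.2, and let the noise be dominated by $H$. Then*

$$\limsup_N a_N\log p_N\le-W .$$

*If $\theta$ is an asymptotically stable point of the mean ODE, then $W>0$.*

**Remark.** The events $\Omega_N$ increase with $N$, so one of them occurs w.p.1. With $S$ and $\eta$ small, this gives the averaging condition of Kushner and Clark [13]. Thus the conditioning in [1] matters for the rate, and not for w.p.1 convergence.

**Proof.** Let $0<S<W$. Choose $\epsilon\in(0,1)$ with $W_\epsilon>S$, and put $\eta=\epsilon/5$. By Lemma 2.1(iii), there is $T$ such that $L(v)\le3S/T$ implies $\|v\|\le\eta$. Let $h\le T/18$ be small. We show that, for large $N$, no escape occurs on $\Omega_N$.

Suppose that $\Omega_N$ occurs and that $\nu$ is the first index with $X_\nu\notin D$. The steps are $O(a_n)$, so $t_\nu-t_N$ is bounded away from zero. Choose $N=n_0<\dots<n_q=\nu$ with $h\le t_{n_{k+1}}-t_{n_k}\le3h$. Let $\phi$ be the polygon through the points $(t_{n_k}-t_N,X_{n_k})$. Let $\bar\xi(\cdot)$ equal $\bar\xi_{n_kn_{k+1}}$ on its $k$th interval.

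By (3.1), there is a step function $v(\cdot)$ with values in $Q$ and $\|v-\bar\xi\|\le\eta$. Since the fields are bounded and Lipschitz,

$$\dot\phi=\bar b(\phi)+v(t)(\phi)+u(t),\qquad|u(t)|\le\eta+Ch\le2\eta ,$$

where $C$ does not depend on $h$ or $N$. Regard $u(t)$ as a constant field. Then $w=v+u$ is an escape control, and $\|w-\bar\xi\|\le3\eta$. By Lemma 2.1(ii),

$$W_\epsilon\le J_{5\eta}(w)\le J_{2\eta}(\bar\xi).$$

We claim that $J_{2\eta}(\bar\xi)\le S$. For fixed $\alpha$, both sides of (2.5) are piecewise linear in $s$ and in $t$. It is therefore enough to check windows whose ends are grid points. Those of length at most $T$ are covered by (3.1).

A longer window can be split at grid points into pieces with lengths in $[T/3,T]$. By (3.1) and the choice of $T$, the mean of $\bar\xi$ on each piece has norm at most $2\eta$. So does the mean on the whole window, and $L_{2\eta}$ vanishes there. This proves the claim, which contradicts $W_\epsilon>S$. Hence $p_N\le P(\Omega_N^c)$, and Lemma 3.1 gives the bound.

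Now let $\theta$ be asymptotically stable. Choose $\delta$ and $T$ such that solutions of the mean ODE starting within $\delta$ of $\theta$ stay in $D^0$ and are within $\delta/2$ of $\theta$ at time $T$. By Lemma 2.1(iii), the integrals of a control $w$ over windows of length at most $T$ are uniformly small when $J_\epsilon(w)\le\epsilon$ and $\epsilon$ is small. By Lemma 2.1(iv) and compactness, the solution of (2.4) then stays in $D$ and is within $\delta$ of $\theta$ at all multiples of $T$. Thus $W\ge W_\epsilon\ge\epsilon$ for some $\epsilon>0$. □

## 4. A PROOF THAT THE BOUND IS SHARP

We build noises by concatenating deterministic words. A *dictionary* contains, for each order $\ell\ge1$, at most $4\ell$ words. A word of order $\ell$ has at most $\ell^2$ letters $w_i$, taken from a fixed $M_K$, and has a *price* $c\ge0$. We require numbers $\epsilon_\ell\to0$ such that any $j$ consecutive letters of such a word satisfy

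$$\sum\alpha(w_i)\le c+j(H(\alpha)+\epsilon_\ell\|\alpha\|)\quad\text{for all }\alpha. \tag{4.1}$$

Pad the word on each side with $\ell^3$ copies of the letter $-\sum_iw_i/(2\ell^3)$. The padded word has sum zero and length at most $3\ell^3$. Since $H\ge0$, it satisfies (4.1) with $\epsilon_\ell+K/\ell$ in place of $\epsilon_\ell$.

Give each padded word the weight $\ell^{-6}e^{-c}$. Add the one-letter word $0$, with order $1$, price $0$ and weight $1$. Draw words independently, with probabilities proportional to the weights, and concatenate them. The mean length is finite, so the pair (current word, position) is a positive recurrent aperiodic Markov chain. The letters read by its stationary version form a mixing noise. There are constants $c_0>0$ and $C$ such that

$$P\{\text{a given position of a given word occurs at time }n\}=c_0\ell^{-6}e^{-c}, \tag{4.2}$$

$$P\{\text{the word covering time }n\text{ has price}>y\}\le Ce^{-y}. \tag{4.3}$$

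**Lemma 4.1.** *The noise generated by a dictionary is dominated by $H$.*

**Proof.** Complete words have sum zero. Thus $\xi_1+\dots+\xi_n$ is the sum of at most two pieces, taken from the words covering times $1$ and $n$. If these are different draws, the probability of two given words and positions is at most a constant times the product of the two weights.

Fix $\ell_0$, and put $\epsilon'=\sup_{\ell>\ell_0}(\epsilon_\ell+K/\ell)$. A piece of a word of order at most $\ell_0$ has a bounded sum. For the other pieces we use (4.1), and the factor $e^c$ cancels the $e^{-c}$ in the weight. Since $\sum_\ell4\ell\cdot3\ell^3\cdot\ell^{-6}<\infty$, summing over words and positions gives

$$E\exp\alpha(\xi_1+\dots+\xi_n)\le C(\ell_0,\alpha)\exp n(H(\alpha)+\epsilon'\|\alpha\|).$$

Let $n\to\infty$ and then $\ell_0\to\infty$. □

**Theorem 4.1.** *Assume A2.1 and A2.2. There is a noise in $\mathcal N(H)$ whose escape exponent is $W$. It is a function of a stationary, positive recurrent, aperiodic Markov chain.*

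**Proof.** Choose $v_1,v_2,\dots$ such that the points $(v_i,L(v_i))$ are dense in the graph of $L$ over $\{L<\infty\}$. For $i\le\ell$, include the word of order $\ell$ made of $\ell$ copies of $v_i$, at price $\ell L(v_i)$. It satisfies (4.1) by Young's inequality.

By (4.2) with $\ell=n$, the lim inf in (1.2) is at least $\alpha(v_i)-L(v_i)$ for every $i$. Hence it is at least $H(\alpha)$. With Lemma 4.1, every dictionary containing these words generates a noise in $\mathcal N(H)$. If $W=\infty$, Theorem 3.1 finishes the proof.

Let $W<\infty$. Choose escape controls $w^k$ on $[0,T_k]$ with $J_{1/k}(w^k)\le W+1/k$. Extend them by zero, which preserves (2.5). Define the word $(k,\ell)$ to have the letters

$$\ell\int_{(i-1)/\ell}^{i/\ell}w^k(t)\,dt,\qquad1\le i\le\lceil\ell T_k\rceil,$$

and the price $\ell(W+1/k)$. By (2.5), it satisfies (4.1) with $1/k$ in place of $\epsilon_\ell$.

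Put $\ell(N)=\lceil1/a_N\rceil$. By A2.1 and Lemma 2.1(iv), there is $N_k$ such that, for $N\ge N_k$, the algorithm started at time $N$ and driven by the word $(k,\ell(N))$ leaves $D$. Choose strictly increasing integers $\ell_k\ge T_k+1$ so large that $\ell(N)\ge\ell_k$ implies $N\ge N_k$. Add the word $(k,\ell)$ to the dictionary for $\ell_k\le\ell<\ell_{k+1}$. The slack in (4.1) then tends to zero with the order, as required.

If $\ell_k\le\ell(N)<\ell_{k+1}$, then (4.2) gives

$$p_N\ge c_0\,\ell(N)^{-6}\exp[-\ell(N)(W+1/k)].$$

Thus $\liminf a_N\log p_N\ge-W$. Theorem 3.1 gives the reverse inequality. □

## 5. EXTENSIONS

### 5.1. All Possible Exponents in the Scalar Case

**A5.1.** *$r=1$, $\mathcal E=R$, $\theta=0$ and $D=[-\rho,\rho]$. We have $\bar b=-g$, where $g(0)=0$ and*

$$0<\lambda_0\le\frac{g(x)-g(y)}{x-y}\le\lambda_1<\infty\quad\text{for all real }x\ne y .$$

*The function $H$ is differentiable, and $H(\alpha)>0$ for $\alpha\ne0$.*

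All equations are now defined on the whole line, so $G$ plays no role. Let $x[w]$ solve $\dot x=-g(x)+w$ with $x(0)=0$. If $x$ and $\tilde x$ solve this equation with forcings $w$ and $\tilde w$ and any initial values, then

$$x(T)-\tilde x(T)=k(0)(x(0)-\tilde x(0))+\int_0^Tk(t)(w(t)-\tilde w(t))\,dt. \tag{5.1}$$

Here $k(t)=\exp(-\int_t^Tq)$, where $q$ is the difference quotient of $g$ along the two solutions. Thus $k$ is increasing, and $e^{-\lambda_1(T-t)}\le k(t)\le e^{-\lambda_0(T-t)}$.

For $S>0$, define the envelope

$$\psi_S(t)=\max\{y:tL(y/t)\le S\}=\inf_{\alpha>0}\frac{S+tH(\alpha)}\alpha,\qquad\psi_S(0)=0.$$

It is concave, nondecreasing, and positive for $t>0$, and $\psi_S(t)=S\psi_1(t/S)$. Its derivative $\dot\psi_S(t)=\dot\psi_1(t/S)$ lies in $[0,K_0]$. It is nonincreasing in $t$ and nondecreasing in $S$. By Lemma 2.1(iii), it tends to zero as $t/S\to\infty$.

We drive the equation by the envelope, run forward and run backward:

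$$R_f(S)=\sup_Tx[\dot\psi_S](T),\qquad R_b(S)=\sup_Tx[\dot\psi_S(T-\cdot)](T).$$

Make the same definitions for the reflected data $-g(-x)$ and $H(-\alpha)$. From now on, $R_f$ and $R_b$ each denote the larger of the two values. Set

$$S_+=\inf\{S:R_f(S)>\rho\},\qquad S_-=\inf\{S:R_b(S)>\rho\}.$$

By (5.1) and dominated convergence, $R_b(S)\to0$ as $S\to0$. Hence $S_->0$.

**Lemma 5.1.** *$R_f$ and $R_b$ are strictly increasing.*

**Proof.** It suffices to treat the unreflected data. Let $S'>S$.

The quantity $x[\dot\psi_S(T-\cdot)](T)$ is bounded and nondecreasing in $T$. By (5.1),

$$R_b(S')-R_b(S)\ge\int_0^\infty e^{-\lambda_1t}(\dot\psi_{S'}-\dot\psi_S)\,dt .$$

This is positive, because $\dot\psi_1$ is nonincreasing, tends to zero, and is not identically zero.

For $R_f$, put $y(u)=x[\dot\psi_S](Su)$, so that $\dot y=S(\dot\psi_1-g(y))$. Since $y(u)\to0$ at infinity, it has a first maximum point $u^*>0$. There are points just below $u^*$ where $\dot y>0$. By the monotonicity of $\dot\psi_1$, it follows that $\dot\psi_1\ge g(y(u^*))$ on $[0,u^*)$. Hence $\dot y\ge0$ there. If $\tilde y$ is the corresponding function for $S'$, then

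$$(\tilde y-y)^{\displaystyle\cdot}=-S'(g(\tilde y)-g(y))+(S'/S-1)\dot y .$$

Therefore $\tilde y(u^*)>y(u^*)$. □

**Theorem 5.1.** *Assume A2.1, A2.2 and A5.1, and let $S_+<\infty$.*

(i) *For every noise in $\mathcal N(H)$, all limit points of $-a_N\log p_N$ lie in $[S_-,S_+]$.*

(ii) *Every number in $[S_-,S_+]$ is the escape exponent of a mixing noise in $\mathcal N(H)$. Also $W=S_-$.*

(iii) *There is a mixing noise in $\mathcal N(H)$, depending only on $H$, whose exponent is $S_+$ and whose time reversal has exponent $S_-$.*

**Proof.** (a) *No exponent is below $S_-$.* Let $S<S_-$, so that $R_b(S)<\rho$ by Lemma 5.1. If $J_\epsilon(w)\le S$, then

$$\int_{T-t}^Tw\le\psi_S(t)+\epsilon t,\qquad0\le t\le T .$$

Apply (5.1) with $\tilde w=\dot\psi_S(T-\cdot)$. The kernel $k$ is a positive mixture of indicators of intervals $[T-t,T]$. Hence $\int k(w-\tilde w-\epsilon)\le0$, and

$$x[w](T)\le R_b(S)+\epsilon/\lambda_0 .$$

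The same holds after reflection. For small $\epsilon$, then, $w$ is not an escape control. Thus $W\ge S_-$, and Theorem 3.1 applies.

(b) *No exponent is above $S_+$.* Let $S>S_+$. After a reflection if necessary, there are $T$ and $\eta>0$ with $x[\dot\psi_S](T)>\rho+4\eta$. Choose $S'>S$ with $\psi_{S'}\le\psi_S+\eta$ on $[0,T]$. Let $\xi(t)=\xi_n$ on $[t_n-t_N,t_{n+1}-t_N)$, and put $\chi(t)=\int_0^t\xi$.

Apply Lemma 3.1 with $S'$ and sufficiently small tolerances. Outside an event of probability at most $\exp[-(S'-o(1))/a_N]$, we have $\chi\le\psi_S+2\eta$ on $[0,T]$. By (2.3), the event $\chi(T)\ge\psi_S(T)-\eta$ has probability at least $\exp[-(S+o(1))/a_N]$. Since $S'>S$, the same lower bound holds for the probability that both inequalities hold.

When they do, integration by parts in (5.1) gives

$$x[\xi](T)-x[\dot\psi_S](T)=(\chi-\psi_S)(T)-\int_0^T(\chi-\psi_S)\,dk\ge-3\eta .$$

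The interpolated algorithm is within $O(a_N)$ of $x[\xi]$ on $[0,T]$, so it escapes. This proves (i).

(c) *The construction.* Let $\kappa_+,\kappa_-\in[1,\infty]$, with the smaller equal to $1$. The *forward word* of order $\ell$ has the letters

$$\psi_\ell(i)-\psi_\ell(i-1),\qquad1\le i\le\ell^2,$$

and price $\kappa_+\ell$. The *backward word* has the same letters in reverse order, and price $\kappa_-\ell$. Include also the negatives of the two words built from $H(-\alpha)$, at the same prices. Omit words of infinite price.

By concavity, $j$ consecutive letters of a positive word have a sum in $[0,\psi_\ell(j)]$. Thus (4.1) holds with $\epsilon_\ell=0$.

Let $\alpha>0$, $v>0$ and $L(v)<\infty$, and put $\ell=\lceil nL(v)\rceil$. For large $n$, a word of price $\ell$ contains $n$ consecutive letters with sum $\psi_\ell(n)\ge nv$. By (4.2), the lim inf in (1.2) is at least $\alpha v-L(v)$. Negative $\alpha$ are treated by reflection. With Lemma 4.1, the noise is in $\mathcal N(H)$.

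We show that its exponent is

$$s=\min(\kappa_+S_+,\kappa_-S_-). \tag{5.2}$$

(d) *Escape has probability at least $\exp[-(s+o(1))/a_N]$.* Let $S>S_+$ and $\ell=\lceil S/a_N\rceil$. Suppose that the forward word of order $\ell$ and of the appropriate sign begins, after its padding, at time $N$. Then $\chi\to\psi_S$ on bounded intervals, up to reflection, and the algorithm escapes by Lemma 2.1(iv).

For $S>S_-$, choose $T$ at which the backward response exceeds $\rho$. Use the last $\lfloor T/a_N\rfloor$ unpadded letters of the backward word in the same way. In both cases (4.2) gives the required probability.

(e) *Escape has probability at most $\exp[-(s-o(1))/a_N]$.* Let $0<S<s$. Let $\Gamma_N$ be the event that, for each $n\ge N$, the word covering time $n$ has price at most $S/a_n$. By (4.3) and (2.1), $\limsup a_N\log P(\Gamma_N^c)\le-S$. It suffices to show that no escape occurs on $\Gamma_N$ when $N$ is large.

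With the convention $R_f(0)=R_b(0)=0$, Lemma 5.1 gives

$$\rho':=\max\{R_f(S/\kappa_+),R_b(S/\kappa_-)\}<\rho .$$

Fix $T$ with $\rho'+\rho e^{-\lambda_0T}<\rho$.

Suppose there are escaping realizations in $\Gamma_N$ for arbitrarily large $N$. Consider the last $T$ units of interpolated time before the escape, or the whole path if it is shorter. Let $a$ be the first gain in this window. Let $\ell$ be the largest order of a word whose unpadded part meets the window, with $\ell=0$ if there is none. Along a subsequence, the window length tends to some $T'\le T$, the initial point converges, and $a\ell\to c\in[0,S]$.

We claim that, along a further subsequence, the integrated noise converges uniformly to $\int w$. Here $w$ is zero or, up to reflection, one of

$$\dot\psi_c(t-t_0)1_{\{t>t_0\}}\ \ (\kappa_+c\le S),\qquad\dot\psi_c(t_0-t)1_{\{t<t_0\}}\ \ (\kappa_-c\le S), \tag{5.3}$$

for some real $t_0$.

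If $c>0$, the padding of the word in question is much longer than the window, and its letters tend to zero. The window therefore lies within this one padded word. Let $t_0$ be the limiting position of the word's steep end, relative to the window. If $t_0$ is finite we get (5.3), and if it is infinite we get $w=0$.

If $c=0$, note that any unweighted partial sum over the window consists of at most two pieces of padded words, each with at most $2T/a$ letters. Fix $\delta>0$. A piece of a word of order at most $\delta/a$ has a sum of absolute value at most $\psi_\delta(2T)/a$, or the reflected analogue. Indeed, the padding has the opposite sign to the other letters, and by concavity $j$ padding letters have a sum no larger in absolute value than the envelope at $j$. For large $N$, a piece of a word of higher order contains only padding, whose letters are $O(a/\delta)$. Since $\psi_\delta(2T)\to0$ as $\delta\to0$, we get $w=0$. This proves the claim.

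In every case $|x[w](T')|\le\rho'$. For the first function in (5.3), this follows from the definition of $R_f$ if $t_0\ge0$, and from $0\le w\le\dot\psi_c$ if $t_0<0$. For the second, if $t_0\le T'$, the solution is at most $R_b(c)$ when the forcing stops and decays afterwards. If $t_0>T'$, use $0\le w\le\dot\psi_c(T'-\cdot)$.

By Lemma 2.1(iv), the paths converge to a solution $\phi$ with forcing $w$ and $|\phi(T')|=\rho$. Either $\phi(0)=0$, or $T'=T$ and $|\phi(0)|\le\rho$. Then (5.1) gives $|\phi(T')|\le\rho'+\rho e^{-\lambda_0T}<\rho$, a contradiction. This proves (5.2).

(f) The choice $(\kappa_+,\kappa_-)=(1,s/S_-)$ gives any prescribed $s\in[S_-,S_+]$. Taking $s=S_-$ and using Theorem 3.1 gives $W\le S_-$, which completes (ii). Time reversal exchanges $\kappa_+$ and $\kappa_-$, so the choice $(1,\infty)$ proves (iii). □

### 5.2. Small Neighborhoods

**Theorem 5.2.** *Assume A2.2 and A5.1. Let $g'(0)=\lambda$ exist, and let $H(\alpha)\sim\sigma^2\alpha^2/2$ as $\alpha\to0$, with $\sigma>0$. Then $\bar S\sim\lambda\rho^2/\sigma^2$ as $\rho\to0$, and (1.6) holds.*

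**Proof.** By convex duality, $L(v)\sim v^2/(2\sigma^2)$ as $v\to0$. The classical action of an exit at $\rho$ is

$$\int_0^\rho\inf_{\beta>0}\frac{L(\beta+g(x))}\beta\,dx .$$

The integrand is asymptotic to $2\lambda x/\sigma^2$, and the same holds after reflection. This gives the asymptotics of $\bar S$.

Put $S=\rho^2s$, and measure $x$ in units of $\rho$. Then $g(\rho y)/\rho\to\lambda y$ and $\psi_{\rho^2s}(t)/\rho\to\sigma\sqrt{2st}$, both locally uniformly. Since $H(\alpha)\le C\alpha^2$ on the whole line, the rescaled envelope is at most $C'\sqrt{st}$. By concavity, its slope is at most $C'\sqrt{s/t}$.

By (5.1), this slope bound allows us to restrict the suprema defining $R_f$ and $R_b$ to bounded $T$, with an error that is small uniformly in $\rho$. On bounded intervals the rescaled solutions converge, by integration by parts in (5.1). Therefore

$$\frac{R_b(\rho^2s)}\rho\to\sigma\sqrt{2s}\int_0^\infty\frac{e^{-\lambda t}}{2\sqrt t}\,dt=\sigma\sqrt{\frac{\pi s}{2\lambda}},$$

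$$\frac{R_f(\rho^2s)}\rho\to\sigma\sqrt{2s}\,\max_T\int_0^T\frac{e^{-\lambda(T-t)}}{2\sqrt t}\,dt=\sigma\sqrt{\frac{2s}\lambda}\,F_* .$$

Setting these limits equal to $1$ and using monotonicity gives

$$S_-\sim\frac{2\lambda\rho^2}{\pi\sigma^2},\qquad S_+\sim\frac{\lambda\rho^2}{2F_*^2\sigma^2}.\qquad\square$$

**Remark.** The constant $F_*=0.5410\ldots$ is the maximum of Dawson's integral. For the pair of noises in Theorem 5.1(iii), the ratio of the exponents tends to $\pi/(4F_*^2)=2.683\ldots$, although $\xi_1+\dots+\xi_n$ has the same law under both for every $n$.

### 5.3. Several Time Scales

Let $\mathcal E=R^r$, $\theta=0$ and $\bar b(x)=-Ax$, with $A$ symmetric and positive definite. Take $D=\{x:\langle x,Ax\rangle\le\rho^2\}$. Let $m$ be the number of intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, that contain an eigenvalue of $A$.

**Theorem 5.3.** *Assume A2.2. Suppose that $H(\alpha)\le|\alpha|^2/2$ for all $\alpha$, and that $H(\alpha)\sim|\alpha|^2/2$ as $\alpha\to0$. Then*

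$$\frac1{4\pi m}\le\liminf_{\rho\to0}\frac W{\bar S}\le\limsup_{\rho\to0}\frac W{\bar S}\le\frac8m .$$

**Remark.** The H-functional of independent signs, $\sum_i\log\cosh\alpha_i$, satisfies the hypotheses. The loss arises because one rare event can excite every time scale at once.

**Proof.** We have $L(v)\ge|v|^2/2$, and $L(v)\sim|v|^2/2$ at zero. For $L=|v|^2/2$ the classical exponent is $\rho^2$, since the quasipotential is $\langle x,Ax\rangle$ [14]. Scaling a bounded, nearly optimal forcing for that problem shows that $\bar S\sim\rho^2$.

Let $J_\epsilon(w)\le S$, and put $\chi(t)=\int_{(T-t)^+}^Tw$. Then $|\chi(t)|\le\sqrt{2St}+\epsilon t$, and

$$\phi(T)=\int_0^\infty Ae^{-At}\chi(t)\,dt .$$

Let $P_j$ be the spectral projection of $A$ for $[2^j,2^{j+1})$. Then

$$|P_jA^{1/2}\phi(T)|\le\int_0^\infty2^{3(j+1)/2}e^{-2^jt}\sqrt{2St}\,dt+O(\epsilon)=2\sqrt{\pi S}+O(\epsilon).$$

Hence $\langle\phi(T),A\phi(T)\rangle\le4\pi mS+O(\epsilon)$, uniformly in $T$. It follows that $W\ge\rho^2/(4\pi m)$.

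For the other bound, choose one eigenvalue $\mu_j$ from each occupied interval, with a unit eigenvector $e_j$. Put $T=\max_j1/\mu_j$ and

$$w(T-t)=c\sum_j\sqrt{\mu_j}\,e_j1_{\{t\le1/\mu_j\}} .$$

On any window of length $h$,

$$\Big|\int w\Big|^2\le c^2h\sum_j\min\Big(\mu_jh,\frac1{\mu_jh}\Big)\le6c^2h .$$

The last step holds because the terms with $\mu_jh\le1$ sum to at most $1+1+\frac12+\frac14+\dots=3$, and so do the others. Thus $J_0(w)\le(3+o(1))c^2$ as $c\to0$.

On the other hand, $\langle\phi(T),A\phi(T)\rangle=mc^2(1-e^{-1})^2$. Choose $c$ so that this slightly exceeds $\rho^2$. Since $3(1-e^{-1})^{-2}<8$, we obtain $W\le8\rho^2/m$ for small $\rho$. □

## 6. APPENDIX. UNIFORMLY ERGODIC MARKOV NOISE

The noises of Section 4 mix slowly. The following example shows that Doeblin's condition does not restore (1.3).

**Theorem 6.1.** *Assume A2.1 and A5.1, with $H=\log\cosh$ and $S_-<\infty$. For each $\eta>0$ there is a noise dominated by $H$, which is a function of a stationary, uniformly ergodic, countable Markov chain, and for which*

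$$\liminf_N a_N\log p_N\ge-S_--\eta .$$

**Remark.** Formula (1.3), computed from this noise's own upper H-functional, gives at least the exponent $\bar S$ of independent signs. By Theorems 3.1, 5.1 and 5.2, under the hypotheses of the last, $-a_N\log p_N$ is instead close to $(2/\pi)\bar S$ when $\rho$ and $\eta/\rho^2$ are small.

**Proof.** Choose $S\in(S_-,S_-+\eta/2)$, and $T$ at which the backward response to $\psi_S$ exceeds $\rho$ for one of the two signs. Put $n_\ell=\lceil T\ell\rceil$. Let word $\ell$ consist of the first $n_\ell$ increments of $\psi_{S\ell}$, in reverse order. Its letters lie in $[0,1]$. If $j$ consecutive letters have sum $y$, then

$$|\alpha|y-jH(\alpha)\le S\ell . \tag{6.1}$$

The noise consists of independent cycles of three kinds.

- With probability $1/2$, the cycle is a single fair sign.
- With probability $q_\ell=\gamma\ell^{-5}e^{-S\ell}$, it is word $\ell$ multiplied by a fair sign. After each letter, the cycle is ended with probability $\delta$.
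- With the remaining probability, it is the single letter $0$. This probability is at least $1/4$ for small $\gamma$.

Take as state the current word, its sign and the position. This chain regenerates with probability at least $\delta$ at each step, so it is uniformly ergodic. We use its stationary version.

Let $\Phi(\alpha)$ be the expectation of $\exp(\alpha\Sigma-\tau H(\alpha))$, where $\Sigma$ and $\tau$ are the sum and length of a cycle. The fair sign has conditional expectation $1$. The zero letter gives $1/\cosh\alpha\le1-\min(\alpha^2,1)/3$. A segment of word $\ell$, averaged over its sign, gives

$$\cosh(\alpha y)e^{-jH(\alpha)}\le1+e^{S\ell}n_\ell^2\min(\alpha^2,1).$$

For $|\alpha|n_\ell\le1$ this follows from $\cosh z\le1+z^2$ on $[-1,1]$. Otherwise it follows from (6.1). Hence, for small $\gamma$ and all $\alpha$,

$$\Phi(\alpha)-1\le\min(\alpha^2,1)\Big[\gamma\sum_\ell\ell^{-5}n_\ell^2-\frac1{12}\Big]\le0 .$$

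Split the first $n$ letters into an initial incomplete cycle, at most $n$ complete cycles, and a final incomplete cycle. By (6.1) and $\sum q_\ell n_\ell e^{S\ell}<\infty$, the incomplete cycles contribute bounded factors to the expectation. Summing over the number of complete cycles gives

$$E\exp\alpha(\xi_1+\dots+\xi_n)\le C(\alpha)(n+1)e^{nH(\alpha)} .$$

Thus the noise is dominated by $H$.

Finally, put $\ell=\lceil1/a_N\rceil$. With probability at least $\delta q_\ell(1-\delta)^{n_\ell}/2$, word $\ell$ starts at time $N$ with the appropriate sign and is completed. For large $N$ the algorithm then escapes, by Lemma 2.1(iv). Choosing $\delta$ with $T|\log(1-\delta)|\le\eta/2$ finishes the proof. □
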